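# Exact Boresight Pointing by Magnetic Torques Alone under Small, Smooth, Unknown Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when magnetic rods alone can hold a principal axis of a nonplanar rigid satellite exactly on a commanded direction, with roll free, despite an unknown disturbance torque. The field, command and modeled torques are assumed smooth, periodic and known, and measurements are assumed exact. Each instant at which the field is perpendicular to the command is assigned an explicit interval of indices. Suppose that such instants occur, that they are simple, and that all indices exceed $-1$. Then a causal controller with a sufficiently large dipole limit can acquire the command from any given state, and reject all small disturbances of Hölder class $r$ with zero error, if and only if every interval meets $(1,r)$. Below the resulting smoothness threshold, we find the optimal exponent of the error in the disturbance size. On circular orbits inclined at least $25^\circ$ in a dipole field, the condition holds for ram pointing whenever $r>2$. For a published 2U cubesat model started on target, we prove exact rejection of $10^{-8}$ N·m disturbances varying at up to orbital rate, within its dipole limit and without drag panels.

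## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $R,\ \omega,\ h$ | Attitude (body to inertial), angular velocity, angular momentum |
| $J=\mathrm{diag}(J_1,J_2,J_3)$ | Inertia matrix |
| $\sigma$ | Inertia ratio $(J_2-J_3)/J_1$ |
| $\hat\imath,\ e(t)$ | Boresight $(1,0,0)^T$ in the body frame, commanded unit vector |
| $B,\ b$ | Magnetic field, its unit vector |
| $m,\ U$ | Dipole moment, bound on its norm |
| $d,\ D,\ r$ | Disturbance, its size, its smoothness |
| $\phi$ | Roll angle about the boresight |
| $S[\cdot]$ | Cross-product matrix |

## II. Introduction

This paper concerns satellites that must keep one instrument axis on a moving direction using magnetic rods. The motivating case is the QB50 cubesat of Sutherland, Kolmanovsky and Girard [1], whose spectrometer has to stay within $20^\circ$ of the velocity vector. In their simulations, a three-axis LQR controller did not maintain this requirement under an unmodeled torque of $10^{-8}$ N·m, and drag panels were added. We ask whether that loss of accuracy is inherent in the rods.

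The rods exert no torque along the field, so a prescribed three-axis attitude cannot be held exactly against general disturbances. If roll is free, the body can act as a reaction wheel about its own boresight. This supplies the missing direction except when the field is perpendicular to the boresight. For ram pointing in a dipole field this happens twice per orbit, and the problem is decided by what can be done at those instants.

Earlier work on magnetic actuation established controllability [1]–[3], stabilization [4], [5], and spin-axis pointing [6]. These results do not give zero error under unknown disturbances. Recently, McKeen, Scheuer and Cahoy [7] found numerically that planning with a free roll angle greatly improves magnetic pointing, although some error remains. The same authors note that a satellite with one wheel loses three-axis authority when the wheel axis is perpendicular to the field [8].

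The closest mathematical work treats tracking of a known reference through points where the relative degree is lost [9]–[11], and singular reduced dynamics of underactuated mechanisms [12]. That bounded controls can pass through such points is known from this literature. The idea of suspending exact tracking near a singularity appears in [13]. Here the singularity recurs forever and the forcing is not known in advance. Our contributions are a necessary and sufficient condition for exact causal rejection, the optimal error exponent for rougher disturbances, and explicit bounds for the satellite of [1]. All concern the full nonlinear dynamics.

Section III derives the equations of motion. Section IV states the main theorems, and Section V gives the control law. Section VI treats the cubesat, and Section VII concludes. Proofs are in Appendices A–D.

## III. Equations of Motion

### A. Kinematics and Dynamics

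In inertial components,
$$
\dot R=S[\omega]R,\qquad h=RJR^T\omega,\qquad \dot h=m\times B(t)+\tau(t,R)+E(t,R)\,d(t). \tag{1}
$$
The known torque $\tau$ may include gravity gradient and air drag. The rotation matrix $E$ specifies the frame in which the unknown torque $d$ is resolved, such as the body frame or the local-vertical/local-horizontal (LVLH) frame.

Throughout, $B,e,\tau,E$ are smooth and $T$-periodic in $t$, and $B\neq0$. We also assume $|\sigma|<1$, which holds for every nonplanar body.

An attitude curve with bounded angular velocity and acceleration solves (1) for some bounded dipole if and only if, almost everywhere,
$$
b\cdot(\dot h-\tau-Ed)=0. \tag{2}
$$
One such dipole is
$$
m=B\times(\dot h-\tau-Ed)/|B|^2. \tag{3}
$$

### B. The Roll Equation

Choose a smooth periodic frame $R_0(t)$ with $R_0\hat\imath=e$, and let $\omega_0$ be its angular velocity. Exact pointing means $R=R_0\exp(\phi S[\hat\imath])$. Writing $\mathbb J(t,\phi)=RJR^T$, we have $h=\mathbb J\omega_0+J_1\dot\phi\, e$, so
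$$
\dot h=J_1\ddot\phi\,e+\dot\phi\,\big(J_1\dot e+(\partial_\phi\mathbb J)\omega_0\big)+\partial_t(\mathbb J\omega_0). \tag{4}
$$
Thus (2) becomes the *roll equation*
$$
a(t)\ddot\phi=P(t,\phi)\dot\phi+F(t,\phi)+\beta(t,\phi)\cdot d, \tag{5}
$$
where
$$
a=b\cdot e,\qquad P=-b\cdot\dot e-\partial_\phi G,\qquad G=\frac{b\cdot\mathbb J\omega_0}{J_1},
$$
$$
F=\frac{b\cdot(\tau-\partial_t(\mathbb J\omega_0))}{J_1},\qquad \beta=\frac{E^Tb}{J_1}.
$$
All coefficients are smooth and $2\pi$-periodic in $\phi$.

### C. Crossings and Their Indices

A zero $t_k$ of $a$ is a *crossing*. The interval between consecutive crossings is an *arc*.

**Assumption 1:** Crossings exist, and $\dot a(t_k)\neq0$ at each of them.

The *index* at $t_k$ is $\kappa_k(\phi)=P(t_k,\phi)/\dot a(t_k)$. If $R_2,R_3$ are the last two columns of $R$, then
$$
\partial_\phi\mathbb J=(J_2-J_3)(R_2R_3^T+R_3R_2^T).
$$
As $\phi$ varies, the matrix in parentheses runs through all reflections of the plane $e^\perp$. At a crossing $b\in e^\perp$, and the projection of $\omega_0$ on $e^\perp$ has length $|\dot e|$. Hence the range of $\kappa_k$ is $[\kappa_k^-,\kappa_k^+]$, where
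$$
\kappa_k^\pm=\left.\left(-\frac{b\cdot\dot e}{\dot a}\pm\frac{|\sigma|\,|\dot e|}{|\dot a|}\right)\right|_{t=t_k}. \tag{6}
$$

**Assumption 2:** $\kappa_k^->-1$ at every crossing.

Near a crossing placed at $t=0$, multiplying (5) by the smooth function $t/a(t)$ gives
$$
t\dot\nu=p\,\nu+f,\qquad \nu=\dot\phi,\quad p=\frac{tP}{a},\quad f=\frac{t(F+\beta\cdot d)}{a}. \tag{7}
$$
At the crossing, $p$ equals the index.

## IV. Control Analysis

### A. Disturbances and Controllers

For $r>0$, put $\bar r=\lceil r\rceil-1$. The class $\mathcal D_r(D)$ consists of the functions $d$ with
$$
|d^{(j)}|\le D\quad(0\le j\le\bar r),\qquad |d^{(\bar r)}(t)-d^{(\bar r)}(s)|\le D|t-s|^{r-\bar r}.
$$
The class $\mathcal D_0(D)$ consists of all measurable $d$ with $|d|\le D$.

Fix the state at $t=0$. A *causal controller* assigns to each $d$ a measurable dipole with $|m|\le U$, so that disturbances agreeing on $[0,t]$ receive the same dipole on $[0,t]$. This includes every deterministic feedback with a well-defined closed loop, such as saturated LQR or MPC. Conversely, (1) recovers the past of $d$ from exact records of the state and dipole.

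The best worst-case pointing error after two periods is
$$
\mathcal E_r(D,U)=\inf_{\text{causal controllers}}\ \sup_{d\in\mathcal D_r(D)}\ \sup_{t\ge2T}|R(t)\hat\imath-e(t)|.
$$

### B. Exact and Approximate Rejection

**Theorem 1:** Under Assumptions 1 and 2, for any initial state and any $r\ge0$, the following are equivalent.

1. For some $U<\infty$ and $D>0$, a causal controller achieves $R(t)\hat\imath=e(t)$ for all $t\ge2T$ and all $d\in\mathcal D_r(D)$.
2. For some $U<\infty$ and $D>0$, $\mathcal E_r(D,U)=0$.
3. Every interval $[\kappa_k^-,\kappa_k^+]$ contains a number $\kappa$ with $1<\kappa<r$.

The implication from 2 to 3 does not require Assumption 2.

The two inequalities have different origins. For constant $p=\kappa$, the free solutions of (7) are multiples of $|t|^\kappa$. When $\kappa>1$, the roll rate is drawn to its required value fast enough to reach the crossing with bounded torque. After the crossing the same mode grows. It weights a forecast error of size $t^r$ by $\int_0 t^{r-\kappa-1}dt$, which is finite only when $r>\kappa$.

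**Theorem 2:** Suppose Assumptions 1 and 2 hold and every $\kappa_k^+>1$. Fix an initial state, and let
$$
\kappa_*=\max\{1,\max_k\kappa_k^-\},\qquad 0\le r<\kappa_*,\qquad \gamma=\frac{\kappa_*+2}{\kappa_*-r}.
$$

1. For every $U$ there is $c>0$ such that $\mathcal E_r(D,U)\ge cD^\gamma$ for all small $D$.
2. For every $\gamma'<\gamma$ there are $U$ and $C$ such that $\mathcal E_r(D,U)\le CD^{\gamma'}$ for all small $D$.

The proofs are in Appendices A–C. The indices do not involve $\tau$. For a given inertia matrix, neither gravity gradient nor a smooth attitude-dependent panel torque changes the criterion or the exponent.

### C. The Dipole Field

On a circular orbit of rate $n$, the field model used for the controllability analysis in [1] has LVLH components
$$
B=B_0\,(\cos nt\,\sin i_m,\ -\cos i_m,\ 2\sin nt\,\sin i_m), \tag{8}
$$
where $i_m$ is the magnetic inclination. The LVLH frame rotates at $(0,-n,0)$.

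**Corollary 1:** For the field (8) with $25^\circ\le i_m\le155^\circ$, exact rejection in the sense of Theorem 1 is

1. possible for ram pointing if and only if $r>\max\{1,\ 2-|\sigma|\sqrt{4+\cot^2i_m}\}$, and so always when $r>2$;
2. possible for nadir pointing if and only if $r>1$ and $|J_2-J_3|>J_1\sin i_m$;
3. impossible for an inertially fixed command satisfying Assumption 1.

*Proof.* For ram pointing, $e=(1,0,0)$ and $\dot e=(0,0,n)$ in LVLH components. Crossings occur at $\cos nt=0$, and (6) gives
$$
\kappa^\pm=2\pm|\sigma|\sqrt{4+\cot^2i_m}.
$$
For nadir pointing, $e=(0,0,1)$ and $\dot e=(-n,0,0)$. Crossings occur at $\sin nt=0$, and
$$
\kappa^\pm=\frac12\pm\frac{|\sigma|}{2\sin i_m}.
$$
Assumption 2 holds in both cases, because $|\sigma|<1$, $\cot^2i_m<5$ and $\sin i_m>1/3$. For a fixed command, $\kappa^\pm=0$. Apply Theorem 1. ∎

For ram pointing with $J_2=J_3$ and merely bounded disturbances, Theorem 2 gives the exponent $\gamma=2$.

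## V. Control Law Design

The controller replans the roll motion at each crossing, using a Taylor forecast of the disturbance. If the disturbance is too rough for this to suffice, it also allows a brief tilt $y$ about the field:
$$
R=\exp(yS[b])\,R_0\exp(\phi S[\hat\imath]).
$$
The pointing error is at most $|y|$. The tilt preserves $b\cdot R\hat\imath=a$, so (2) becomes
$$
a\ddot\phi+\mu\ddot y=P\dot\phi+F+\beta\cdot d+W. \tag{9}
$$
Here $\mu(t,\phi)=b^T\mathbb Jb/J_1>0$. The function $W(t,\phi,\dot\phi,y,\dot y,d)$ is smooth and vanishes when $y=\dot y=0$.

For each crossing, choose a target roll angle $\alpha_k$ and a number $\lambda_k\ge r$ with $1<\kappa_k(\alpha_k)<\lambda_k$. For a small constant $\eta\ge D$, set
$$
\delta_k=\begin{cases}0,&\lambda_k=r,\\ (D/\eta)^{1/(\lambda_k-r)},&\lambda_k>r.\end{cases}
$$
Let $\hat d_k$ be the Taylor polynomial of $d$ of degree $\bar r$ at $t_k-\delta_k$, with $\hat d_k=0$ if $r=0$. On the two arcs adjacent to $t_k$, Taylor's theorem gives $|d-\hat d_k|\le CD(|t-t_k|+\delta_k)^r$. Therefore
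$$
|d-\hat d_k|\le\begin{cases}CD\delta_k^r,&|t-t_k|\le\delta_k,\\ C\eta|t-t_k|^{\lambda_k},&|t-t_k|\ge\delta_k.\end{cases} \tag{10}
$$

The motion is specified as follows, and the dipole is then given by (3).

1. On $[t_k-\delta_k,t_k]$, let $\phi$ solve (5) with $\hat d_k$ in place of $d$.
2. At $t_k$, compute a *plan* $\hat\phi$. This is a solution of (5) for $\hat d_k$ that joins the current roll angle to $\alpha_{k+1}$ at $t_{k+1}$. Follow it on $[t_k,t_k+\delta_k]$.
3. During steps 1 and 2, let $y$ solve $\mu\ddot y=\beta\cdot(d-\hat d_k)+W$, starting from $y=\dot y=0$.
4. On $[t_k+\delta_k,t_k+2\delta_k]$, return $(y,\dot y)$ to zero along a cubic polynomial. Then keep $y=0$.
5. On $[t_k+\delta_k,t_{k+1}-\delta_{k+1}]$, let $\phi$ solve (9) with the true disturbance.

When $\delta_k=0$ there is no tilt. Step 5 then starts at a singular point, and Lemma 3 selects the solution.

## VI. Case Study: The 2U Cubesat

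Consider ram pointing in the field (8), with $\tau$ the gravity gradient torque and $d$ resolved in LVLH. In this section and Appendix D, let $u=nt$, let primes denote $d/du$, and put $\nu=\phi'$ and $\bar d=d/(J_1n^2)$. Equation (4) gives
$$
\frac{m\times B}{J_1n^2}=\big(\nu'+2\sigma\sin2\phi,\ \ \sigma\nu\sin2\phi,\ \ (1-\sigma\cos2\phi)\nu\big)-\bar d. \tag{11}
$$
The roll equation says that this vector is orthogonal to $(\cos u,-\cot i_m,2\sin u)$. For $\sigma=0$ and constant $d$, it has the explicit solution
$$
\nu=\bar d_1\sin u\cos u-\tfrac12\bar d_2\cot i_m\,\big(\sin u+\cos^2u\,\operatorname{artanh}(\sin u)\big)+\bar d_3,
$$
whose derivative is bounded through every crossing.

The satellite of [1] has $J=\mathrm{diag}(3654338,\,9060235,\,8813148)$ g·mm², a period of 5570 s, and a dipole limit of 0.1 A·m². We take $i_m$ equal to its orbital inclination, $51.6^\circ$, and assume $B_0\ge2.4\times10^{-5}$ T, as is appropriate at its altitude of 415 km.

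**Theorem 3:** In this model, suppose that the pointing error and its rate vanish at $t=0$, with any roll angle and $|\dot\phi|\le23n$. There is a causal controller such that, for every disturbance with
$$
|d^{(j)}(t)|\le 10^{-8}\,n^j\ \text{N·m},\qquad j=0,1,2,3,
$$
the pointing error is zero for all $t\ge0$, while $|m|\le0.072$ A·m² and $|\dot\phi|\le1.7^\circ$/s.

The proof is in Appendix D. The allowed initial states include the equilibrium of [1], and the disturbance magnitude is the one used there to motivate the panels.

## VII. Conclusion

With roll free and under Assumptions 1 and 2, exact magnetic pointing against small disturbances is decided by one explicit interval at each crossing. In a dipole field, that interval is centered at 2 for ram pointing, at $1/2$ for nadir pointing, and at 0 for inertial pointing. The QB50 task is therefore a favorable one, and in the model of Section VI its rods suffice for zero error.

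The results assume a principal boresight, a known field and exact measurements. Sensor noise and sampling have not been analyzed.

## Appendix A: Three Lemmas on the Roll Equation

**Lemma 1 (arrival):** Let $\nu$ solve $t\dot\nu=p(t)\nu+f(t)$ on $(0,\ell]$, with $p\ge1+\theta>1$. Then
$$
|\nu(t)|\le|\nu(\ell)|+\sup_{[t,\ell]}|f|.
$$
Suppose also that $|p|,|f|,|\nu(\ell)|\le K$ and $|p(t)-p_0|+|f(t)-f_0|\le Kt$. Then $\nu(t)\to-f_0/p_0$ as $t\to0$, and $|\dot\nu|\le C(K,\theta,\ell)$. The same statements hold on $[-\ell,0)$.

*Proof.* Put $\Phi(t,s)=\exp\int_s^tp(x)\,dx/x$. For $t\le s$ we have $\Phi\le(t/s)^{1+\theta}$, and
$$
\nu(t)=\Phi(t,\ell)\nu(\ell)-\int_t^\ell\Phi(t,s)f(s)\frac{ds}{s}. \tag{12}
$$
This gives the first bound, using the hypotheses only on $[t,\ell]$.

The function $v=\nu+f_0/p_0$ solves the same equation with forcing $f-pf_0/p_0=O(t)$. Since $\theta>0$, (12) gives $|v|\le Ct$, and the equation then bounds $\dot v$. Finally, the equation keeps its form under $t\mapsto-t$. ∎

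**Lemma 2 (planning):** Suppose Assumptions 1 and 2 hold at the ends of $[t_k,t_{k+1}]$. Let $|\hat d|,|\dot{\hat d}|\le1$, and let $\alpha,\alpha'\in[0,2\pi]$ satisfy $\kappa_k(\alpha),\kappa_{k+1}(\alpha')\ge1+2\theta>1$. Then (5), with disturbance $\hat d$, has a solution such that
$$
\hat\phi(t_k)=\alpha,\qquad\hat\phi(t_{k+1})=\alpha',\qquad|\dot{\hat\phi}|+|\ddot{\hat\phi}|\le M.
$$
The constant $M$ depends only on $\theta$ and the model.

*Proof.* Replacing $b$ by $-b$ if necessary, assume $a>0$ inside the arc. Let $\phi_x$ be the solution with data $(\phi,\dot\phi)=x=(x_1,x_2)$ at the midpoint $t_m$. It exists on the open arc, since (5) is linear in $\dot\phi$ with bounded $P,F,\beta$.

*End values.* Place either end at $t=0$. By Assumption 2 there is $s_0\in(0,1)$ such that $p\ge-s_0$ near that end, for all roll angles. Formula (12) gives
$$
|\dot\phi_x(t)|\le C(1+|x_2|)|t|^{-s_0}. \tag{13}
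$$
Both end values of $\phi_x$ therefore exist and depend continuously on $x$.

*Comparison with a linear equation.* Put $a_1=\dot b\cdot e$ and $w=a\dot\phi-a_1\phi+G$. Then (5) reads
$$
a\dot\phi=a_1\phi+w+g_1,\qquad \dot w=-\dot a_1\phi+g_2, \tag{14}
$$
where $g_1=-G$ and $g_2=\partial_tG+F+\beta\cdot\hat d$ are bounded independently of $x$. Regard (14) as a linear system with inputs $g_1,g_2$.

At each end,
$$
a_1/\dot a=1+(\kappa^-+\kappa^+)/2>0.
$$
Thus $a_1>0$ near the left end and $a_1<0$ near the right end. On approach to either end, $|\phi|$ decreases whenever $|a_1\phi|>|w|+|g_1|$. Hence
$$
|\phi(t)|\le C\big(|\phi(t_m)|+\sup|w|+\|g_1\|_\infty\big),
$$
with the supremum taken between $t_m$ and $t$. Gronwall's inequality for $w$ now bounds every solution of (14), on the whole arc, by a constant times its midpoint data and inputs.

Subtracting an unforced solution, we find that $\phi_x$ differs from
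$$
x_1+x_2\int_{t_m}^tH,\qquad H(t)=\exp\int_{t_m}^t\frac{a_1-\dot a}{a},
$$
by a quantity bounded independently of $x$. The function $H$ is positive, and it is integrable because its exponent at each end is $(\kappa^-+\kappa^+)/2>-1$.

*The boundary value problem.* The pair of end values thus has the form $Ax+Z(x)$, with $A$ invertible and $Z$ continuous and bounded. Brouwer's theorem gives a solution of $x=A^{-1}((\alpha,\alpha')-Z(x))$, with $|x|\le C$.

By (13), this solution has $p\ge1+\theta$ on end intervals of fixed length. The first part of Lemma 1 bounds $\dot{\hat\phi}$. Then $p$ and $f$ are Lipschitz, and the second part bounds $\ddot{\hat\phi}$. ∎

**Lemma 3 (departure):** Let $\hat\phi$ be as in Lemma 2, with $t_k=0$ and $\kappa_k(\alpha)\le\lambda-2\theta$. Fix a small $\ell>0$. Let $g(t,\phi,\nu)$ be measurable in $t$. For $|\nu|\le M+1$, suppose that $|g|$ and its Lipschitz constant in $(\phi,\nu)$ are at most $\eta t^\lambda$. If $\eta$ is small, then
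$$
a\ddot\phi=P\dot\phi+F+\beta\cdot\hat d+g(t,\phi,\dot\phi)
$$
has a solution on $[0,t_{k+1}-\ell]$ with
$$
\phi(0)=\alpha,\qquad |\dot\phi-\dot{\hat\phi}|\le C\eta t^\lambda,\qquad|\ddot\phi-\ddot{\hat\phi}|\le C\eta.
$$
Its restriction to $[0,t]$ depends on $g$ only through $g|_{[0,t]}$, and it equals $\hat\phi$ there if $g|_{[0,t]}=0$. The constants are uniform in $\alpha,\alpha',\hat d$.

*Proof.* Write $\phi=\hat\phi+\int_0^tv$ and $\hat F=F+\beta\cdot\hat d$. Then $t\dot v=\hat pv+N[v]$, where $\hat p=tP(t,\hat\phi)/a$ and
$$
N[v]=\frac ta\Big\{[P(t,\phi)-P(t,\hat\phi)]\dot\phi+\hat F(t,\phi)-\hat F(t,\hat\phi)+g\Big\}.
$$
On a short interval $[0,\ell_0]$ we have $\hat p\le\lambda-\theta$. With $\Phi$ formed from $\hat p$, we solve
$$
v(t)=\int_0^t\Phi(t,s)N[v](s)\frac{ds}s \tag{15}
$$
in the norm $\|v\|=\sup|v(t)|/t^\lambda$.

Since $\Phi(t,s)\le(t/s)^{\lambda-\theta}$ for $s\le t$, the integral operator has norm at most $1/\theta$. Moreover $\|N[0]\|\le C\eta$, and $N$ has Lipschitz constant $C(\ell_0+\eta)$ on the unit ball. For small $\ell_0$ and $\eta$, (15) is a contraction, and its fixed point satisfies $\|v\|\le C\eta$. The differential equation gives $|\dot v|\le C\eta t^{\lambda-1}$, where $\lambda>1$.

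The Picard iterates starting from zero have both stated dependence properties, so their limit does too. On $[\ell_0,t_{k+1}-\ell]$ the equation is regular, and Gronwall's inequality completes the proof. ∎

## Appendix B: Sufficiency in Theorem 1 and the Upper Bound in Theorem 2

### Acquisition

We first modify the command so that it starts at the actual boresight and has one extra crossing, at which every index exceeds 1.

Assumption 2 gives $\dot b\cdot e\ne0$ at crossings, so there is $t_1\in(0,T)$ with $\dot b(t_1)\neq0$. For $d=0$, some constant dipole gives $b\cdot R\hat\imath\neq0$ at a time $t_0\in[0,t_1)$. Indeed, if this quantity vanishes initially, its second derivative there is affine in $m$, with linear part
$$
(m\times B)\cdot(RJR^T)^{-1}(R\hat\imath\times b).
$$
This is nonzero for the admissible torque $m\times B=R\hat\imath\times b$, so $m$ can be chosen to make the second derivative nonzero. Apply that dipole on $[0,t_0]$. The disturbed state at $t_0$ is within $O(D)$ of the undisturbed one.

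For $0<s<1$, prescribe
$$
\tilde e(t_1)=\pm\dot b/|\dot b|,\qquad\dot{\tilde e}(t_1)=\mp s|\dot b|\,b.
$$
This is a simple crossing, and (6) gives $\kappa^-=s(1-|\sigma|)/(1-s)$. Fix $s$ so that $\kappa^->1$. Choose the sign so that $b\cdot\tilde e$ has, just before $t_1$, the sign of $b\cdot R\hat\imath$ at $t_0$.

The function $b\cdot e$ takes both signs in $(T,2T)$, and open hemispheres are connected. Hence $\tilde e$ extends to a smooth unit vector that

- matches $R\hat\imath$ and its derivative at $t_0$;
- coincides with $e$ from some time before $2T$ onward;
- has no crossing other than $t_1$ up to that time.

Construct $\tilde e$ first for $d=0$. The disturbed state requires only an $O(D)$ smooth correction near $t_0$.

We now write $e$ for $\tilde e$ and number its crossings $t_1<t_2<\cdots$. Up to time shifts, there are finitely many distinct arcs.

### Choice of Constants

For $k\ge2$, take $\lambda_k=r$ in Theorem 1, and take $\lambda_k=\lambda>\kappa_*$ in Theorem 2. In each case the hypotheses provide angles $\alpha_k$, repeating periodically, with $1<\kappa_k(\alpha_k)<\lambda_k$. Take $\lambda_1>\max\{r,\kappa_1^+\}$.

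Let $A_1$ be the whole circle. For $k\geq2$, let $A_k$ be the set of angles within $\rho$ of $\alpha_k$. The remaining constants are chosen in this order.

1. Choose $\theta,\rho>0$ so that $1+2\theta\le\kappa_k\le\lambda_k-2\theta$ on $A_k$.
2. Take $M$ from Lemma 2. Put $M_1=M+1+K$, where $K$ bounds $f$ in (7) near all crossings when $|d|\le1$.
3. Choose a small $\ell$ with $M_1\ell\le\rho/4$, such that $p\ge1+\theta$ whenever $|t-t_k|\le\ell$ and $\phi\in A_k$.
4. Choose $\eta$ small.
5. Let $D$ be small. In particular, all $\delta_k$ are small compared with $\ell$, and $|\hat d_k|,|\dot{\hat d}_k|\le1$ on the adjacent arcs.

Below, $C$ is independent of $d,D,\eta,k$.

### Induction over the Crossings

We claim that the law of Section V reaches each $t_k$ with $|\dot\phi|+|\ddot\phi|\le C$ along the way, and with
$$
\phi(t_k)\in A_k,\qquad P\dot\phi+F+\beta\cdot\hat d_k=0\quad\text{at }t_k. \tag{16}
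$$

On $[t_0,t_1)$, solve (5) from the actual roll state, replacing $d$ by $\hat d_1$ after $t_1-\delta_1$. Since $A_1$ is the whole circle, Lemma 1 bounds $\dot\phi$. By (10) and $\lambda_1>1$, the disturbance used differs from $\hat d_1(t_1)$ by at most $C|t-t_1|$. The second part of Lemma 1 gives the claim for $k=1$.

Assume the claim at $t_k$. Lemma 2 supplies the plan, with angles taken modulo $2\pi$. Its acceleration is bounded, so it also satisfies the equality in (16). Since $P\neq0$ there, $\dot\phi$ is continuous at $t_k$.

If $\delta_k>0$, then (10) and step 3 give $|\ddot y|\le C(D\delta_k^r+|y|+|\dot y|)$ while $|y|+|\dot y|\le1$. Gronwall's inequality yields
$$
|y|\le CD\delta_k^{r+2},\qquad|\dot y|\le CD\delta_k^{r+1},\qquad|\ddot y|\le CD\delta_k^r. \tag{17}
$$
The cubic in step 4 obeys the same bounds.

Set $g=0$ before $t_k+\delta_k$, and afterward set
$$
g=\beta\cdot(d-\hat d_k)+W-\mu\ddot y.
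$$
By (10) and (17), Lemma 3 applies with $C\eta$ in place of $\eta$. It defines the roll motion up to $t_{k+1}-\ell$. At that time, for small $\eta$,
$$
|\dot\phi|\le M+1,\qquad|\phi-\alpha_{k+1}|\le M\ell+C\eta\le\rho/2.
$$

On the rest of the arc, $\phi$ solves (5), first with $d$ and then with $\hat d_{k+1}$. Lemma 1 gives $|\dot\phi|\le M_1$ as long as $\phi\in A_{k+1}$. Since $M_1\ell\le\rho/4$, the angle never leaves $A_{k+1}$. As at $t_1$, (10) and the second part of Lemma 1 bound $\ddot\phi$ and give (16) at $t_{k+1}$. The bound $M_1$ does not depend on earlier arcs, so the constants do not accumulate.

The resulting attitude curve is $C^1$, has bounded angular velocity and acceleration, satisfies (2), and depends causally on $d$. Thus (3) defines a causal controller with a dipole bound independent of small $D$.

In Theorem 1, $\delta_k=0$ for $k\ge2$, so the error vanishes after $2T$. This proves that 3 implies 1, and 1 clearly implies 2. In Theorem 2, with $\eta$ now fixed, (17) bounds the error by a constant times $D^{(\lambda+2)/(\lambda-r)}$. Taking $\lambda$ close to $\kappa_*$ proves part 2. ∎

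## Appendix C: Necessity in Theorem 1 and the Lower Bound in Theorem 2

Fix $U$ and the initial state. We may assume $D\le1$. On $[0,4T]$, both $\omega$ and $\dot\omega$ are bounded uniformly over controllers and disturbances. The constants below do not depend on the controller.

### Comparison of Two Responses

Consider a controller whose worst-case error $\varepsilon$ is small, since otherwise there is nothing to prove. On $[2T,4T]$, write
$$
R=R_0\exp(S[Y])\exp(\phi S[\hat\imath]),\qquad Y\perp\hat\imath,\quad|Y|\le C\varepsilon.
$$
The first two derivatives of $Y$ and $\phi$ are bounded. Taylor's formula over a step of length $\sqrt\varepsilon$ gives $|\dot Y|^2\le C\varepsilon$.

Choose a crossing in $(2T,3T]$ and move it to $t=0$. Expanding (2) in $(Y,\dot Y)$ and multiplying by $t/a$ gives, near zero,
$$
t\ddot\phi-p\dot\phi-f=V_2(t,\phi)\cdot\ddot Y+V_1(t,\phi,\dot\phi)\cdot\dot Y+O(\varepsilon),
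$$
with $V_1,V_2$ smooth. Along the trajectory, $V_j$ has $j$ bounded time derivatives. Put $Z_2=V_2\cdot Y$ and $Z_1=(V_1-2\dot V_2)\cdot Y$. The right side then equals $\ddot Z_2+\dot Z_1+Z_0$, where
$$
|Z_0|+|Z_1|+|Z_2|\le C\varepsilon,\qquad|\dot Z_2|\le C. \tag{18}
$$

Let $\phi$ be the response to $d=0$, and put $\kappa=\kappa_k(\phi(0))$. Let $\tilde\phi$ be the response to $D\chi(t)v$, where $v$ is the unit vector along $\beta(0,\phi(0))/\dot a(0)$. The profile $\chi\ge0$ will vanish before an onset time in $[-\ell,\ell]$, with $\ell$ small and fixed. By causality, the two responses agree until that time. Their difference $z=\tilde\phi-\phi$ satisfies
$$
Lz:=t\ddot z-p\dot z-qz=D\chi\,\beta_0+\ddot Z_2+\dot Z_1+Z_0. \tag{19}
$$
Here $p=tP(t,\phi)/a$, $\beta_0=t\,\beta(t,\tilde\phi)\cdot v/a$, and
$$
q=\frac ta\int_0^1\big(\dot{\tilde\phi}\,\partial_\phi P+\partial_\phi F\big)(t,\phi+sz)\,ds.
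$$
These three coefficients are uniformly bounded and Lipschitz. Also $p(0)=\kappa$, and $\beta_0\ge c>0$ on $[-\ell,\ell]$. The $Z_j$ now denote differences. They satisfy (18) and vanish before the onset.

### An Estimate after the Crossing

Suppose $\kappa\ge1$. We construct a solution of the adjoint equation $(tw)''+(pw)'-qw=0$ on $(0,\ell]$, where primes denote time derivatives, such that
$$
w\ge ct^{-\kappa-1},\qquad|w^{(j)}|\le Ct^{-\kappa-1-j}\quad(j=0,1,2). \tag{20}
$$
The function
$$
w_0=t^{-\kappa-1}\exp\Big(-\int_0^t\frac{p(s)-\kappa}{s}\,ds\Big)
$$
satisfies $(tw_0)'+pw_0=0$. Thus $w=w_0\xi$ solves the adjoint equation if
$$
\xi(\ell)=1,\qquad\dot\xi(t)=-\frac1{tw_0(t)}\int_t^\ell q\,w_0\,\xi\,ds.
$$
Since $\int_t^\ell w_0\le Ctw_0(t)$, this is a contraction in the supremum norm for small $\ell$, and $1/2\le\xi\le3/2$. The identity $t\dot w=-(1+p)w-\int_t^\ell qw$ and its derivative give (20).

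Take $\chi=c_r(t-\delta)_+^r$, with a fixed smooth cutoff beyond $\ell$. For $r=0$ this means a step at $\delta$. For a small constant $c_r$, the disturbance belongs to $\mathcal D_r(D)$ for all $0<\delta<\ell$.

Multiply (19) by $w$ and integrate by parts on $[\delta,\ell]$. The boundary terms vanish at $\delta$ and are bounded at $\ell$. Therefore
$$
D\int_\delta^\ell(t-\delta)^r\,t^{-\kappa-1}dt\le C\big(1+\varepsilon\delta^{-\kappa-2}\big). \tag{21}
$$

### The Lower Bound in Theorem 2

Suppose $\kappa_*>1$, and use a crossing with $\kappa_k^-=\kappa_*$. Then $\kappa\ge\kappa_*>r$. For $\delta\le\ell/2$, the left side of (21) is at least $cD\delta^{r-\kappa}$. Take $\delta=(c'D)^{1/(\kappa-r)}$, with $c'$ small enough that this is at least $2C$. It follows that
$$
\varepsilon\ge(c'D)^{(\kappa+2)/(\kappa-r)}\ge(c'D)^\gamma,
$$
because the exponent decreases with $\kappa$.

Suppose instead that $\kappa_*=1$, so $r<1$. Take $\chi=c_r\delta^r\psi(t/\delta)$, where $\psi\ge0$ is a smooth bump supported in $(0,1)$. On $[0,\delta]$ we have $|\ddot z|\le C$ and $z(0)=\dot z(0)=0$, so $|Lz|\le C\delta$. Testing (19) against $\psi(t/\delta)$ gives
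$$
cD\delta^{r+1}\le C\delta^2+C\varepsilon/\delta.
$$
The choice $\delta=(c'D)^{1/(1-r)}$, with $c'$ small, yields $\varepsilon\ge cD^{3/(1-r)}$. ∎

### Necessity in Theorem 1

Suppose $\mathcal E_r(D,U)=0$, and take controllers whose errors tend to zero. By the Arzelà–Ascoli theorem, a subsequence of their undisturbed responses converges in $C^1[2T,4T]$, with weak-* convergence of the accelerations. Equation (2) passes to the limit, so the limit is an exact-pointing solution $\phi$ with bounded acceleration.

For any profile $\chi$ chosen afterward, a further subsequence gives an exact-pointing limit $\tilde\phi$ that agrees with $\phi$ before the onset. Thus (19) holds with $Z_j=0$, and $\kappa$ does not depend on $\chi$. We show that $1<\kappa<r$.

If $\kappa\ge\max\{1,r\}$, then (21) holds with $\varepsilon=0$. Its left side diverges as $\delta\to0$, a contradiction.

It remains to exclude $\kappa\le1$. Take a smooth, compactly supported $\psi\ge0$ that vanishes on $(-\infty,-1]$, is nondecreasing on $[-1,0]$, and has $\psi'(0)>0$. Set $D\chi=A\psi(t/\delta)$, with $A>0$ small enough for the disturbance to lie in $\mathcal D_r(D)$.

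The function $X(s)=\delta\,\ddot z(-\delta s)/A$ is bounded on $(0,1]$, and $X(1)=0$. Differentiating (19) on $t<0$ gives
$$
sX'=(\kappa-1)X+\Psi+\Theta,\qquad \Psi(s)=\beta_0(0)\psi'(-s)\ge0,
$$
where
$$
|\Theta(s)|\le C\delta\big(1+s|X(s)|+\|X\|_{L^1}\big).
$$

If $\kappa<1$, boundedness of $X$ forces
$$
X(s)=s^{\kappa-1}\int_0^sx^{-\kappa}(\Psi+\Theta)\,dx.
$$
Hence $\|X\|_\infty\le C(1+\delta\|X\|_\infty)$, with $C$ now depending on $\kappa$, so $\|X\|_\infty\le C$ for small $\delta$. Then
$$
0=X(1)=\int_0^1x^{-\kappa}\Psi\,dx+O(\delta),
$$
which is impossible for small $\delta$.

If $\kappa=1$, integration from $s=1$ gives
$$
|X(s)|\le C(1+\delta\|X\|_{L^1})\log(1/s)+C\delta\|X\|_{L^1}.
$$
Hence $\|X\|_{L^1}\le C$ for small $\delta$. Fixing a sufficiently small $\delta$, we obtain $sX'\ge\Psi(0)/2>0$ near $s=0$. This makes $X$ unbounded, again a contradiction.

Thus $1<\kappa<r$. By periodicity, the argument covers every crossing. ∎

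## Appendix D: Proof of Theorem 3

The data give $\sigma<0.0677$, $\sqrt{4+\cot^2i_m}<2.152$, and $4.65\times10^{-9}<J_1n^2<4.66\times10^{-9}$ N·m. Let $x\in[0,\pi]$ be the orbital angle since the last crossing. By (11), the roll equation is
$$
\sin x\;\nu'=p(x,\phi)\nu-2\sigma\sin x\sin2\phi+f(x), \tag{22}
$$
where now
$$
p=2\cos x-\sigma(2\cos x\cos2\phi\pm\cot i_m\sin2\phi),\qquad f=(\sin x,\pm\cot i_m,-2\cos x)\cdot\bar d.
$$
The sign alternates between arcs. We have
$$
|p-2\cos x|\le0.15,\qquad|p_\phi|\le0.3,\qquad|p_x|\le2.14\sin x,\qquad|f^{(j)}|\le4.7\cdot2^j\quad(j\le3).
$$

*Plan on $[0,1/2]$.* Let $\hat f$ be the quadratic Taylor polynomial of $f$ at zero. Then $|f-\hat f|\le6.3x^3$ and $|\hat f|\le5.5$. Solve (22) with $\hat f$ backward from $\hat\nu(1/2)=0$. Since $p\ge1.6$ and the forcing is at most 5.57, we get $|\hat\nu|\le3.5$.

The value $\hat\phi(0)$ depends continuously on $\hat\phi(1/2)$ and lies within 1.75 of it. By the intermediate value theorem, we can match it to the current roll angle.

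*Departure.* Put $\phi=\hat\phi+\int_0^xv$. Then $\sin x\,v'=p(x,\hat\phi)v+N$, where
$$
N=[p(x,\phi)-p(x,\hat\phi)](\hat\nu+v)-2\sigma\sin x\,(\sin2\phi-\sin2\hat\phi)+f-\hat f.
$$
We solve this as in (15), in the norm $\|v\|=\sup_{(0,1/2]}|v|/x^3$. Since $p/\sin x\le2.16/x$ and $x/\sin x\le1.043$, the integral operator has norm at most $1.043/0.84<1.25$.

On the ball $\|v\|\le12$ we have $|v|\le1.5$ and $|\phi-\hat\phi|\le1.5x^3$. Hence
$$
\|N\|\le(0.3\cdot5+0.13)\cdot1.5+6.3<8.8,
$$
and $N$ has Lipschitz constant at most $1.63/8+0.3\cdot0.19<0.27$. The map is therefore a contraction of the ball. Its fixed point is causal and gives $|\nu|\le5$ on $[0,1/2]$ and $|\nu(1/2)|\le1.5$.

*Roll rate.* Continue (22) forward. Then
$$
|\nu|'\le(2\cot x+0.15\csc x)|\nu|+4.84\csc x.
$$
Over $[1/2,\pi/2]$ we have $\exp(0.15\int\csc x\,dx)<1.23$ and $\int\csc^3x\,dx<2.6$. On that interval, therefore,
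$$
|\nu|\le1.23\big(1.5\csc^2(1/2)+4.84\cdot2.6\big)<23.6.
$$
The initial time corresponds to $x=\pi/2$, where this bound holds by hypothesis.

On $[\pi/2,\pi/2+0.2]$ we have $|\nu|'<9$ while $|\nu|\le26$, so $|\nu|<26$ there. Afterward $p<-0.24$, so $|\nu|$ decreases whenever it exceeds 21. Thus $|\nu|\le26$ on the whole arc.

*Roll acceleration.* On $[1/2,\pi-1/2]$, (22) gives $|\nu'|\le127$. On the two end intervals, differentiating (22) gives
$$
\sin x\;\nu''=(p-\cos x)\nu'+Q,
$$
with
$$
|Q|\le(1.03+0.3\cdot26)\cdot26+9.4+0.14+0.13\cdot26<243.
$$
The coefficient $p-\cos x$ is at least 0.72 on the left interval and at most $-0.72$ on the right one. Moving from the interior toward either end, $|\nu'|$ decreases whenever it exceeds $243/0.72$. Hence $|\nu'|\le338$.

Bounded acceleration forces the same value of $\nu$ on both sides of each crossing, so the arcs join into a solution of (1). By (11),
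$$
|m\times B|\le J_1n^2\,(338+0.14+1.07\cdot26+2.16)<1.72\times10^{-6}\ \text{N·m}.
$$
Since $|B|\ge B_0$, the dipole (3) satisfies $|m|\le0.072$ A·m². Finally, $26n<1.7^\circ$/s. ∎
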